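# Efficient sampling and robust model selection for a semimartingale regression with a limited number of observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function is observed during $n$ periods in a semimartingale noise. Konev and Pergamenchtchikov proved that Pinsker's bound is attained adaptively from a regular grid of more than $n^{11/6+\delta}$ observations. We let the statistician place $N$ observations, sequentially if desired, and find the exact asymptotics of the robust minimax risk on Sobolev balls of order $k\ge1$ when $N\to\infty$ at any speed. The noise family must satisfy a conditional moment condition with subpolynomial bounds and contain the white noise of the maximal intensity $\sigma$. For constant $\sigma$, Pinsker's bound is attainable if and only if $N/n^{1+1/(2k+1)}\to\infty$. Below this order the minimax rate is $N^{-k/(k+1)}$.

In every regime the sharp constant, given by a variational formula, is attained by one two-stage procedure that does not know the ball. The procedure uses $\sigma$, which can be replaced by an estimate for Ornstein–Uhlenbeck noise. It satisfies a sharp oracle inequality in which the oracle chooses both the weights and the spacing of the observations. Below the critical order, efficient adaptation to $k$ requires sequential sampling, and we determine exactly what is lost without it.

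*Keywords:* Semimartingale regression; Discrete data; Sequential sampling; Sharp oracle inequalities; Pinsker constant.

*AMS Subject Classifications:* Primary 62G08; Secondary 62L05, 62G05.

## 1 Introduction

Let the process $y$ follow the continuous time regression
$$dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n,\qquad y_0=\xi_0=0.\tag{1.1}$$
Here $n$ is an integer and $S$ is an unknown real 1-periodic function from $\mathcal L_2[0,1]$. The noise $\xi$ is a square integrable semimartingale for a filtration $(\mathcal F_t)$, and its law $Q$ is known only to lie in a family $\mathcal Q_n$. We write $I_n(f)=\int_0^nf\,d\xi$ and use the risks
$$\mathcal R_Q(\widehat S,S)=\mathbf E_Q\|\widehat S-S\|^2,\qquad \mathcal R_n^*(\widehat S,S)=\sup_{Q\in\mathcal Q_n}\mathcal R_Q(\widehat S,S),$$
where $\|\cdot\|$ is the norm of $\mathcal L_2[0,1]$.

Put $e_j(t)=e^{2\pi\mathrm ijt}$ and $\theta_j=\int_0^1S\bar e_j\,dt$. For real $k\ge1$ and $r>0$, the Sobolev ball is
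$$W_r^k=\Big\{S:\ \sum_{j\in\mathbb Z}a_j|\theta_j|^2\le r\Big\}.$$
We assume $a_j=a_{-j}\ge\max(1,|2\pi j|^{2k})$ and $a_j\sim|2\pi j|^{2k}$. The usual choice for integer $k$ is $a_j=\sum_{i=0}^k(2\pi j)^{2i}$.

Konev and Pergamenchtchikov [9] observe $y$ at the times $j/p$. Let $\sigma$ be the maximal noise intensity and $d_n=n/\sigma$. Their main theorem states, under moment conditions, that a model selection procedure attains the minimax risk $R_k^*d_n^{-2k/(2k+1)}(1+o(1))$ if $p/n^{5/6+\delta}\to\infty$. Here
$$R_k^*=((2k+1)r)^{1/(2k+1)}\Big(\frac{k}{(k+1)\pi}\Big)^{2k/(2k+1)}$$
is the constant of Pinsker [13]. The exponent $5/6$ remains in the extension to semi-Markov noise by Barbu, Beltaief and Pergamenshchikov [1], and in the extension to shrinkage estimates by Pchelintsev, Pergamenshchikov and Povzun [11]. All these results use about $n^{11/6}$ observations or more.

Our goal is an efficiency theorem for an arbitrary number $N$ of observations. A *procedure* chooses at most $N$ times $t_i\in[0,n]$ and computes an estimate from the values $y_{t_i}$. Each $t_i$ is a measurable function of the values already observed and of an independent random element $U$. The procedure is *non-sequential* if the times depend on $U$ only. We denote the set of all procedures by $\Pi_{n,N}$. Our lower bounds allow the times to be chosen in any order, while the procedures we construct move forward in time.

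Under Conditions $\mathbf H_1$) and $\mathbf H_2$) of Section 4 we prove
$$\inf_{\widehat S\in\Pi_{n,N}}\ \sup_{S\in W_r^k}\mathcal R_n^*(\widehat S,S)\sim R_k(c_n)\,d_n^{-2k/(2k+1)},\qquad c_n=\frac{N}{n\,d_n^{1/(2k+1)}}.\tag{1.2}$$
No condition is put on the behaviour of $c_n$. The function $R_k(c)$ exceeds $R_k^*$ and tends to it as $c\to\infty$. If $c_n\to0$, the risk is of order $(\sigma/N)^{k/(k+1)}$. For example, when $N=n$ and $\sigma$ is constant, the regular grid admits no uniformly consistent estimate, whereas well placed observations give the rate $n^{-k/(k+1)}$.

A single sequential procedure attains (1.2) for all $k$ and $r$. In contrast, among the orders $k$ for which $c_n\to0$, a non-sequential procedure that is efficient for one loses the rate for every other.

Our noise condition covers both examples of [9]. We do not treat the abstract class of that paper, whose stability conditions concern the regular grid only. We also take $\sigma$ as known, except in the Ornstein–Uhlenbeck example.

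Several earlier works are close to this one. Cai and Yuan [3] found transitions in the minimax rate, depending on the design, for discretely sampled curves. Belitser [2] studied Pinsker's bound when a budget of measurements is allocated freely among the coordinates of a sequence model. Such an allocation also leads to the exponent $k/(k+1)$, but it is not available here, since each increment of $y$ is a boxcar average of $S$. Boxcar deconvolution was studied, at the level of rates, by Johnstone and Raimondo [8] and by Pensky and Sapatinas [12]. Efromovich [5] used sequential designs to adapt to an unknown scale function in regression.

We also borrow several tools. Thresholded blockwise weights are due to Efromovich and Pinsker [6]; see [4] for blockwise methods in inverse problems. The median of repeated estimates goes back to Nemirovsky and Yudin [10]. The runs of Section 3 are a form of the equivalent-time sampling used in engineering. The lower bound starts from the Gaussian prior of [13].

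The paper is organized as follows. Section 2 gives the noise condition and the examples. Section 3 constructs the procedure and states the oracle inequality. Section 4 contains the efficiency results, and Section 5 the proofs. Technical lemmas are in the Appendix.

## 2 Examples

We impose the following condition, with constants $\varkappa\ge1$ and $\sigma\in[\varkappa^{-1},\varkappa]$.

**C)** *There is a non-random function $\varrho_Q:[0,n]\to[0,\varkappa]$ with $n^{-1}\int_0^n\varrho_Q\,dt\le\sigma$. For each integer $0\le s<n$ there is an $\mathcal F_s$-measurable element $b_s$ of $\mathcal L_2[s,n]$ with $\mathbf E_Q(\int b_s^2dt)^2\le\varkappa^2$. For all non-random step functions $f$ supported on $(s,n]$,*
$$\mathbf E_Q(I_n(f)\,|\,\mathcal F_s)=\int fb_s\,dt,\qquad \mathbf{Var}_Q(I_n(f)\,|\,\mathcal F_s)\le\int f^2\varrho_Q\,dt.$$

The procedure will not use $\varkappa$, $\varrho_Q$ or $b_s$.

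### 2.1 Non-Gaussian Ornstein–Uhlenbeck process

Let $d\xi_t=a\xi_t\,dt+du_t$ with $a\le0$. Here $u$ is a centred Lévy process such that $u_1$ has variance $\varrho$ and finite fourth cumulant $\kappa_4$. For $f$ supported on $(s,n]$,
$$I_n(f)=\int fb_s\,dt+\int_s^n\mathbf Kf\,du,$$
where
$$b_s(t)=a\xi_se^{a(t-s)},\qquad \mathbf Kf(v)=f(v)+a\int_v^ne^{a(t-v)}f(t)\,dt.$$
The Fourier multiplier of $\mathbf K$ has modulus $|x|/\sqrt{x^2+a^2}$, so $\mathbf K$ is a contraction. For $a<0$ we have $\int b_s^2dt\le|a|\xi_s^2/2$ and $\mathbf E\xi_s^4\le3\varrho^2/(4a^2)+\kappa_4/(4|a|)$. Hence
$$\mathbf E\Big(\int b_s^2\,dt\Big)^2\le\frac{3\varrho^2+|a|\kappa_4}{16},$$
and **C)** holds with $\varrho_Q\equiv\varrho$. On the Ornstein–Uhlenbeck family of [9], the quantities $|a|$, $\varrho$, $1/\varrho$ and $\kappa_4$ are bounded.

### 2.2 Martingale noise

Let $\xi$ be any square integrable martingale with $d\langle\xi\rangle_t\le\varrho_{max}(t)\,dt$, where $\varrho_{max}$ is non-random and locally bounded. Then **C)** holds with $b_s=0$ and $\sigma=n^{-1}\int_0^n\varrho_{max}\,dt$. This includes the second example of [9], with the same value of $\sigma$. Fourth moments and smoothness of the intensity are not needed.

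## 3 Oracle inequalities

Put $\operatorname{sinc}x=\sin x/x$ and $\varphi(x)=\sin^2x/x$. To a set of observation times we attach its *gap measure* $\sum_i\delta_{h_i}$, where the $h_i$ are the distances between consecutive times, starting from $0$. It belongs to the convex set
$$\mathcal M=\mathcal M(n,N)=\Big\{\mu\ge0\text{ on }(0,\infty):\ \int d\mu\le N,\ \int h\,\mu(dh)\le n\Big\}.$$
The information carried by $\mu$ at the frequency $t$ is
$$J_\mu(t)=\int h\operatorname{sinc}^2(\pi th)\,\mu(dh).$$
For $t>0$ and $\mu\in\mathcal M$, the bound $\varphi(x)\le\min(x,1)$ gives
$$J_\mu(t)=\frac1{\pi t}\int\varphi(\pi th)\,\mu(dh)\le T(t):=\min(n,N/t).\tag{3.1}$$

### 3.1 Sampling plans

Let $m=\min(n,N)$, let $L$ be the least odd integer not below $\ln m$, and let $p$ be a prime in $[m^{2/5},2m^{2/5}]$. Put $j_1=1$ and $j_{i+1}=\lceil(1+1/L)j_i\rceil$. The *blocks* are the sets $B_i=\{j:\ j_i\le|j|<j_{i+1}\}$ with $j_i\le m^{3/8}$, and we write $T_{B_i}=T(j_i)$. There are $O(L^2)$ blocks. They cover $\{1\le|j|\le D\}$ for some $D\sim m^{3/8}$, and $D<p/2$ for large $m$.

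A *run of stride* $l\in\{1,\dots,p-1\}$ consists of $p$ consecutive steps of length $h=l/p$, starting at an integer time. It lasts $l$ periods. A *plan* $\alpha$ is a finite collection of runs laid end to end, and $J_\alpha$ is the information of its gap measure.

For a given run, let $\chi_j$ be equal, on each step, to the value of $\bar e_j$ at the midpoint of that step. Since $l$ is invertible modulo $p$, summing geometric progressions gives, for $|i|,|j|\le D$,
$$\int\chi_i\bar\chi_j\,dt=l\,\mathbf 1_{\{i=j\}},\qquad\int\chi_jS\,dt=l\operatorname{sinc}(\pi jh)\,\vartheta_j,$$
where
$$\vartheta_j=\theta_j+\sum_{q\ne0}\frac{j}{j+qp}\,\theta_{j+qp}.\tag{3.2}$$
Indeed, $\int\chi_je_{j'}\,dt$ vanishes unless $j'=j+qp$, and then it equals $l(-1)^{ql}\operatorname{sinc}(\pi j'h)$.

The coefficient $\vartheta_j$ does not depend on the stride, so runs can be pooled. The estimate
$$\widehat\theta_j=\frac1{J_\alpha(j)}\sum_{\text{runs}}\operatorname{sinc}(\pi jh)\int\chi_j\,dy$$
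has the form
$$\widehat\theta_j=\vartheta_j+J_\alpha(j)^{-1/2}I_n(f_j).\tag{3.3}$$
The step functions $f_j=\bar f_{-j}$ are orthonormal in $\mathcal L_2[0,n]$, and $|f_j|$ is constant on each period.

The *pilot plan* $\alpha_0$ contains $[L^{-4}\min(n/l,N/p)]$ runs of each stride $l=1,2,4,\dots$ not exceeding $p/2$. For large $m$ it uses at most the share $L^{-3}$ of the time and of the observations. A plan is *admissible* if it contains the runs of $\alpha_0$, lasts at most $(1-3/L)n$, and has at most $(1-3/L)N-2$ steps.

**Lemma 3.1.** *There are absolute constants $c_0>0$ and $m_0$ such that, for $m\ge m_0$ and $1\le j\le D$,*
$$J_{\alpha_0}(0)\ge J_{\alpha_0}(j)\ge2c_0L^{-4}T(j).$$
*Moreover, for every $\mu\in\mathcal M$ there is an admissible plan $\alpha(\mu)$ with*
$$J_{\alpha(\mu)}(j)\ge(1-4/L)J_\mu(j)+c_0L^{-4}T(j),\qquad1\le j\le D.$$

The proof is in Appendix A.2.

### 3.2 Selection of the plan and of the weights

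Fix a non-empty family $\mathcal A$ of admissible plans. Let $\Gamma$ be the set of sequences $\gamma$ with values in $[0,1]$ such that $\gamma_0=1$, $\gamma_j=0$ for $|j|>D$, and $\gamma_j$ has a constant value $\gamma_B$ on each block $B$.

*First stage.* Carry out $2L^2$ consecutive copies of $\alpha_0$, ending at the time $n_0$. Let $\widehat\theta^{(i)}$ be the estimate (3.3) from the $i$-th copy. Put
$$\widehat E_B=\operatorname*{median}_{1\le i\le L^2}\ \sum_{j\in B}\widehat\theta_j^{(2i-1)}\,\overline{\widehat\theta_j^{(2i)}},\qquad\tau_B=\frac{\sigma|B|}{L\,T_B},\qquad\widetilde E_B=\widehat E_B\mathbf 1_{\{\widehat E_B\ge\tau_B\}}.$$
Let $(\widehat\alpha,\widehat\gamma)$ minimize over $\mathcal A\times\Gamma$ the cost function
$$\widehat F(\alpha,\gamma)=\sum_B\Big((1-\gamma_B)^2\widetilde E_B+\gamma_B^2V_B(\alpha)\Big),\qquad V_B(\alpha)=\sum_{j\in B}\frac{\sigma}{J_\alpha(j)}.\tag{3.4}$$

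*Second stage.* Lay out $\widehat\alpha$ in $[n_0,n]$ and shift it cyclically in this interval by an independent uniform integer $U\in\{0,\dots,n-n_0-1\}$. The shift preserves (3.3) and costs at most two observations. Its only purpose is to average a time-varying $\varrho_Q$. With the estimates (3.3) of this stage, set
$$\widehat S_*=\sum_{|j|\le D}\widehat\gamma_j\widehat\theta_je_j.\tag{3.5}$$
This procedure belongs to $\Pi_{n,N}$. It is non-sequential if $\mathcal A$ consists of one plan.

We compare its risk with
$$\mathcal E(\mu,\gamma,S)=\sum_{j\ne0}\Big((1-\gamma_j)^2|\theta_j|^2+\frac{\sigma\gamma_j^2}{J_\mu(j)}\Big),$$
where $0/0=0$. This is the risk of the weights $\gamma$ when each $\theta_j$, $j\neq0$, is observed with variance $\sigma/J_\mu(j)$.

**Theorem 3.2.** *There are absolute constants $C$ and $m_0$ such that, under Condition* **C)***, for $m\ge m_0$ and every $S\in\mathcal L_2[0,1]$,*
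$$\mathcal R_Q(\widehat S_*,S)\le\Big(1+\frac CL\Big)\min_{\alpha\in\mathcal A,\ \gamma\in\Gamma}\mathcal E(\alpha,\gamma,S)+\frac{(\varkappa L)^C}{m}\,(1+\|S\|^2).\tag{3.6}$$
*If $\mathcal A$ contains all admissible plans, the minimum over $\alpha$ may be replaced by the infimum over all $\mu\in\mathcal M$.*

### 3.3 Estimation of $\sigma$

For the noise of Section 2.1, the intensity can be estimated before the first stage. Take $[m/(2L^5)]$ consecutive pairs of periods and divide the first period of each pair into $L^4$ equal cells. For each of the resulting $q$ cells $\Delta_i$ put $\phi_i=L^2(\mathbf 1_{\Delta_i}-\mathbf 1_{\Delta_i+1})/\sqrt2$, and set
$$\widehat\sigma=\frac1q\sum_{i=1}^q\Big(\int\phi_i\,dy\Big)^2.$$
This uses at most the share $1/L$ of both resources, which the definition of an admissible plan leaves free.

**Proposition 3.3.** *For the noise of Section 2.1, let $|a|$, $\varrho$, $1/\varrho$ and $\kappa_4$ be bounded by a fixed unknown constant. Then the procedure that uses $\widehat\sigma$ in place of $\sigma$ satisfies (3.6) with $\sigma=\varrho$. The constants $C$, $m_0$ and $\varkappa$ depend only on that bound.*

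## 4 Robust asymptotic efficiency

Now $n\to\infty$, and $N$, $\sigma$ and $\varkappa$ may depend on $n$.

$\mathbf H_1$) *$N\to\infty$, and all $Q\in\mathcal Q_n$ satisfy* **C)** *with common $\sigma$ and $\varkappa$, where $\varkappa/m^\delta\to0$ for every $\delta>0$.*

$\mathbf H_2$) *$\mathcal Q_n$ contains the law $Q_0$ of the Brownian motion with variance $\sigma$ per unit time.*

For the examples of [9], Condition $\mathbf H_1$) holds whenever $N\ge n^\delta$ for some $\delta>0$. With constant bounds, $N\to\infty$ suffices. Condition $\mathbf H_2$) is the one used there.

For $z>0$ define
$$A_k(z)=\inf_\nu\int_0^1\frac{u\,(1-u^k)^2}{\int\varphi(ux)\,\nu(dx)}\,du,$$
where $\nu$ ranges over the measures on $(0,\infty)$ with $\int d\nu\le1$ and $\int x\,d\nu\le z$. With $c_n$ from (1.2), put
$$R_k(c)=\inf_{w>0}\Big\{\frac r{(2\pi w)^{2k}}+\frac{2\pi w^2}{c}A_k\Big(\frac{\pi w}c\Big)\Big\},\qquad\mathcal V_n=\mathcal V_n(k,r)=R_k(c_n)\,d_n^{-2k/(2k+1)}.$$

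**Theorem 4.1.** *Under $\mathbf H_1$) and $\mathbf H_2$), for all $k\ge1$ and $r>0$,*
$$\liminf_{n\to\infty}\ \mathcal V_n^{-1}\inf_{\widehat S\in\Pi_{n,N}}\ \sup_{S\in W_r^k}\mathcal R_n^*(\widehat S,S)\ge1.$$

**Theorem 4.2.** *Assume $\mathbf H_1$), and let $\mathcal A$ contain all admissible plans. Then, for all $k\ge1$ and $r>0$, the procedure (3.5) satisfies*
$$\limsup_{n\to\infty}\ \mathcal V_n^{-1}\sup_{S\in W_r^k}\mathcal R_n^*(\widehat S_*,S)\le1.$$
*If $\mathcal Q_n$ consists of laws as in Proposition 3.3 with $\varrho\le\sigma$, the same holds for the procedure that uses $\widehat\sigma$.*

These theorems give (1.2). We next describe the constant. Let $z_*\approx1.166$ be the root of $\tan z=2z$ in $(0,\pi/2)$, and put
$$w_0=\frac12\Big(\frac{(k+1)(2k+1)r}{k\pi^{2k}}\Big)^{1/(2k+1)},\qquad c_*(k,r)=\frac{\pi w_0}{z_*}.$$

**Proposition 4.3.** *The function $R_k$ is non-increasing, $R_k(c)>R_k^*$ for all $c$, and $R_k(c)\to R_k^*$ as $c\to\infty$. For $c\ge c_*(k,r)$,*
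$$R_k(c)=\min_{0<w\le w_0}\Big\{\frac r{(2\pi w)^{2k}}+2w\int_0^1\frac{(1-u^k)^2}{\operatorname{sinc}^2(\pi uw/c)}\,du\Big\}.\tag{4.1}$$
*The limit $A_k(\infty)$ exists, is finite, and is at least $2k^2/(\pi(k+1)^2)$. As $c\to0$,*
$$R_k(c)\sim R_k^\circ\,c^{-k/(k+1)},\qquad R_k^\circ=(k+1)\,r^{1/(k+1)}\Big(\frac{A_k(\infty)}{2\pi k}\Big)^{k/(k+1)}.$$

**Corollary 4.4.** *Assume $\mathbf H_1$) and $\mathbf H_2$). The minimax risk over $\Pi_{n,N}$ is equivalent to $R_k^*d_n^{-2k/(2k+1)}$ if and only if $c_n\to\infty$. If $c_n\to0$, it is equivalent to $R_k^\circ(\sigma/N)^{k/(k+1)}$.*

**Remark 4.1.** On a regular grid with an integer number $N/n$ of observations per period, the function $\sin(2\pi Nt/n)$ does not affect the data. The minimax risk for that grid is therefore at least of order $(n/N)^{2k}$. When $c_n\to0$, this is of larger order than $(\sigma/N)^{k/(k+1)}$.

The last theorem shows what can be done when the times must be fixed in advance.

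**Theorem 4.5.** *Assume $\mathbf H_1$) and $\mathbf H_2$).*

*(i) The non-sequential procedure (3.5) with $\mathcal A=\{\alpha(N\delta_{n/N})\}$ attains (1.2) on every ball for which $c_n\ge c_*(k,r)$ for all large $n$.*

*(ii) Let $k_1,\dots,k_s\ge1$ be distinct, with $c_n\to0$ for each of them, and let $r_i,\rho_i\in(0,\infty)$. A sequence of non-sequential procedures with*
$$\limsup_{n\to\infty}\ \mathcal V_n(k_i,r_i)^{-1}\sup_{S\in W_{r_i}^{k_i}}\mathcal R_n^*(\widehat S,S)\le\rho_i,\qquad i=1,\dots,s,$$
*exists if and only if*
$$\sum_{i=1}^s\rho_i^{-(k_i+1)/k_i}\le1.\tag{4.2}$$

**Remark 4.2.** Let $N\le n$ and let $\sigma$ be constant, so that $c_n\to0$ for every $k$. By (4.2), a non-sequential procedure has the optimal rate for at most countably many $k$. The sequential procedure has the optimal constant for all of them.

## 5 Proofs

### 5.1 Proof of Theorem 3.2

Put $\varepsilon=1/L$. The letter $\Lambda$ denotes non-random factors bounded by $(\varkappa L)^C$. All vectors below satisfy $x_{-j}=\bar x_j$, so their inner products are real.

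Let $E_B=\sum_{j\in B}|\vartheta_j|^2$, and let $F$ be the function (3.4) with $E_B$ in place of $\widetilde E_B$. Let $\beta$ be the maximum of $\int b_s^2dt$ over $s=n_0$ and the starting times of the pilot copies. Then $\mathbf E(1+\beta)^2\le\Lambda$.

Let $\alpha$ be $\alpha_0$ or an admissible plan, and let $j\in B$. By (3.1), Lemma 3.1 and the inequality $|B_i|\ge j_i/L$,
$$\frac1{T_B}\le\frac1{J_\alpha(j)}\le s_B:=\frac{CL^4}{T_B},\qquad\frac1{T_B}\le\frac{L|B|}m,\qquad\tau_B\le\varepsilon V_B(\alpha).\tag{5.1}$$

*Step 1: the pilot estimates.* Fix $B$ and restrict all vectors to it. Write the two estimates of a pair as
$$\theta'=\vartheta+\psi'+\zeta',\qquad\theta''=\vartheta+\psi''+\zeta''.$$
Here $\psi'$ and $\psi''$ are the conditional means of the errors at the start of the respective copies. By Bessel's inequality, $|\psi'|^2$ and $|\psi''|^2$ do not exceed $s_B\beta$. By **C)** and (3.3), the conditional covariance operators of $\zeta'$ and $\zeta''$ are bounded by $\varkappa s_B$.

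Call the pair good if
$$\langle\vartheta,\zeta'\rangle^2\le12\varkappa s_BE_B,\qquad|\zeta'|^2\le12\varkappa s_B|B|,\qquad\langle\theta',\zeta''\rangle^2\le12\varkappa s_B|\theta'|^2.$$
By Markov's inequality, a pair is good with conditional probability at least $3/4$ given the past. We have
$$\langle\theta',\theta''\rangle-E_B=\langle\vartheta,\psi'+\zeta'\rangle+\langle\theta',\psi''+\zeta''\rangle.$$
So a good pair satisfies
$$|\langle\theta',\theta''\rangle-E_B|\le C\sqrt{s_B(\varkappa+\beta)}\,\Big(\sqrt{E_B}+\sqrt{s_B\beta}+\sqrt{\varkappa s_B|B|}\Big).$$

Let $G$ be the event that, for every block, more than half of the pairs are good. The Azuma–Hoeffding inequality gives $\mathbf P(G^c)\le CL^2e^{-L^2/8}\le1/m$. Use $s_B|B|\le\Lambda\tau_B$ and $2xy\le\varepsilon x^2+y^2/\varepsilon$. On $G$ we obtain
$$|\widehat E_B-E_B|\le\varepsilon(E_B+\tau_B)+\delta_B,\qquad\delta_B=\Lambda(1+\beta)/T_B.\tag{5.2}$$

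*Step 2: the selection.* We work on $G$. Call a block regular if $\delta_B\le\varepsilon\tau_B$. Let $\mathcal Z$ be the set of regular blocks with $\widehat E_B<\tau_B$. For $B\in\mathcal Z$, (5.1) and (5.2) give $E_B\le2\tau_B\le2\varepsilon V_B(\alpha)$. Hence, for all $\alpha$ and $\gamma$,
$$(1-\gamma_B)^2E_B+\gamma_B^2V_B(\alpha)\ge\frac{E_BV_B(\alpha)}{E_B+V_B(\alpha)}\ge\frac{E_B}{1+2\varepsilon},\qquad B\in\mathcal Z.\tag{5.3}$$

A regular block outside $\mathcal Z$ has $\tau_B\le2E_B$, and an irregular block has $\tau_B<L\delta_B$. In both cases (5.2) yields
$$|\widetilde E_B-E_B|\le5\varepsilon E_B+2L\delta_B\mathbf 1_{\{B\text{ irregular}\}},\qquad B\notin\mathcal Z.\tag{5.4}$$
An irregular block has $|B|\le\Lambda(1+\beta)$. By (5.1), the sum $\Delta$ of the last terms in (5.4) is therefore at most $\Lambda(1+\beta)^2/m$.

Since $\widehat\gamma$ vanishes on $\mathcal Z$, (5.4) gives
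$$F(\widehat\alpha,\widehat\gamma)\le\sum_{B\in\mathcal Z}E_B+\frac{\widehat F(\widehat\alpha,\widehat\gamma)+\Delta}{1-5\varepsilon}.$$
Take any $(\alpha,\gamma)\in\mathcal A\times\Gamma$, and let $\gamma'$ be $\gamma$ with its values on $\mathcal Z$ replaced by zero. Bound $\widehat F(\widehat\alpha,\widehat\gamma)$ by $\widehat F(\alpha,\gamma')$, and apply (5.4) and (5.3). This gives
$$F(\widehat\alpha,\widehat\gamma)\le(1+C\varepsilon)F(\alpha,\gamma)+C\Delta.$$

Put $\Theta=\sum_{|j|>D}|\theta_j|^2$. By (3.2) and the Cauchy–Schwarz inequality,
$$\sum_{|j|\le D}|\vartheta_j-\theta_j|^2\le C(D/p)^2\Theta\le\varepsilon^2\Theta.\tag{5.5}$$
In particular, $F\le C\|S\|^2+\Lambda D^2/m\le\Lambda(1+\|S\|^2)$ for all its arguments. Using this on $G^c$, we get
$$\mathbf EF(\widehat\alpha,\widehat\gamma)\le(1+C\varepsilon)F(\alpha,\gamma)+\Lambda(1+\|S\|^2)/m.\tag{5.6}$$

*Step 3: the second stage.* Write $\widehat\theta=\vartheta+\psi+\zeta$, where $\psi$ is the conditional mean of the error given $\mathcal F_{n_0}$ and $U$. The function $|f_j|^2$ has integral one and is constant on periods. So the average of $\int|f_j|^2\varrho_Q\,dt$ over $U$ equals
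$$\frac1{n-n_0}\int_{n_0}^n\varrho_Q\,dt\le(1+C\varepsilon)\sigma.$$
Consequently the vector $x=\widehat\gamma(\vartheta+\zeta)-\vartheta$, indexed by $|j|\le D$, satisfies
$$\mathbf E(|x|^2\,|\,\mathcal F_{n_0})\le(1+C\varepsilon)F(\widehat\alpha,\widehat\gamma)+\Lambda/m.$$
The last term accounts for $j=0$.

By Bessel's inequality, $|\widehat\gamma\psi|^2\le\max_j\beta\widehat\gamma_j^2/J_{\widehat\alpha}(j)$. If $j\in B$ and $|B|\ge L^6\beta/\sigma$, then (5.1) bounds the $j$-th term by $C\varepsilon^2\widehat\gamma_B^2V_B(\widehat\alpha)$. For the other blocks, and for $j=0$, the term is at most $\Lambda(1+\beta)^2/m$. Thus
$$|\widehat\gamma\psi|^2\le C\varepsilon^2F(\widehat\alpha,\widehat\gamma)+\Lambda(1+\beta)^2/m.$$

Finally, (5.5) implies
$$\|\widehat S_*-S\|^2\le(1+\varepsilon)|x|^2+4L|\widehat\gamma\psi|^2+(1+4\varepsilon)\Theta$$
and $F(\alpha,\gamma)+\Theta\le(1+2\varepsilon)\mathcal E(\alpha,\gamma,S)$. Together with (5.6), these bounds give (3.6). The last assertion follows from Lemma 3.1. Hence Theorem 3.2. □

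### 5.2 Proof of Proposition 3.3

The functions $\phi_i$ are orthonormal and $\int\phi_iS\,dt=0$. Therefore $\int\phi_i\,dy=\int_0^n\mathbf K\phi_i\,du$. By Young's inequality, the $\mathcal L_2$ norm of $\mathbf K\phi_i-\phi_i$ is at most $\sqrt{|a|}/L^2$. So $|\mathbf E\widehat\sigma/\varrho-1|\le C/L^2$.

Bessel's inequality gives $\sum_i(\mathbf K\phi_i)^2\le L^4+|a|$ pointwise. Since $\mathbf K$ is a contraction, the fourth moment formula for Lévy integrals yields
$$q^2\,\mathbf{Var}\,\widehat\sigma=2\varrho^2\sum_{i,j}\langle\mathbf K\phi_i,\mathbf K\phi_j\rangle^2+\kappa_4\int_0^n\Big(\sum_i(\mathbf K\phi_i)^2\Big)^2dt\le CL^4q.$$
As $q\sim m/(2L)$, we get $\mathbf P(|\widehat\sigma/\varrho-1|>\varepsilon)\le CL^7/m$.

Add this event to $G^c$ in Section 5.1. On the rest of $G$, inequality (5.2) and the deterministic argument of Step 2 hold with $\widehat\sigma$. Replacing $\widehat\sigma$ by $\varrho$ changes $F$ by a factor $1+O(\varepsilon)$, so (5.6) remains true. Step 3 applies to any $\mathcal F_{n_0}$-measurable choice of $(\widehat\alpha,\widehat\gamma)$. Hence Proposition 3.3. □

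### 5.3 Proof of Theorem 4.1

From now on, constants may depend on $k$ and $r$. Put $g(u)=(1-u^k)_+$ and
$$\mathcal V(\mu,\lambda)=\frac r{(2\pi\lambda)^{2k}}+2\sigma\int_0^\lambda\frac{g^2(t/\lambda)}{J_\mu(t)}\,dt.$$
Let $\nu$ be the image of $\mu/N$ under $h\mapsto\pi\lambda h$, and write $\lambda=w\,d_n^{1/(2k+1)}$. This change of variables shows that
$$\mathcal V_n=\inf_{\mu\in\mathcal M,\ \lambda>0}\mathcal V(\mu,\lambda).\tag{5.7}$$

Define
$$\Omega=\min\big\{(n/\sigma)^{1/(2k+1)},\,(N/\sigma)^{1/(2k+2)}\big\},\qquad T_*=T(\Omega)=\sigma\Omega^{2k+1}.$$
By $\mathbf H_1$), $m^{1/(2k+2)-o(1)}\le\Omega\le m^{1/(2k+1)+o(1)}$. If $\lambda\ge\Omega$, then $J_\mu\le2T_*$ on $[\lambda/2,\lambda]$, and so
$$\mathcal V(\mu,\lambda)\ge C^{-1}(\lambda/\Omega)\,\Omega^{-2k}.\tag{5.8}$$
If $\lambda\le\Omega$, the first term of $\mathcal V(\mu,\lambda)$ is at least $r(2\pi\Omega)^{-2k}$. Lemma A.1(iii) with $\lambda=\Omega$ gives a matching upper bound. Thus $\mathcal V_n\asymp\Omega^{-2k}$.

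For non-negative sequences $J$ and $v$ put
$$H(J,v)=2\sum_{j\ge1}\frac{\sigma v_j}{\sigma+v_jJ(j)}.$$
Against a sequential procedure, the prior has to be chosen before the gap measure is known. The next lemma provides such a prior.

**Lemma 5.1.** *Fix $0<\eta<1$. For large $n$ there is a sequence $v$, supported on $\eta^2\Omega\le j\le K\Omega$, such that*
$$\inf_{\mu\in\mathcal M}H(J_\mu+\eta T_*,v)\ge(1-C\eta)\mathcal V_n,\tag{5.9}$$
$$2\sum_{j\geq1}a_jv_j\le(1-\eta/2)r,\qquad\max_ja_jv_j\le\frac C{\eta\Omega}.\tag{5.10}$$
*The constants $K$ and $C$ do not depend on $\eta$.*

*Proof.* Fix $\mu$ and put $J=J_\mu+\eta T_*$. Define
$$v_j^\mu=\sigma\big((\lambda/j)^k-1\big)_+/J(j),$$
with $\lambda$ chosen so that $2\sum_{j\ge1}(2\pi j)^{2k}v_j^\mu=r$. With $g_j=g(j/\lambda)$ we have
$$(2\pi j)^{2k}v_j^\mu=\sigma(2\pi\lambda)^{2k}g_j(1-g_j)/J(j).\tag{5.11}$$
If $\lambda\ge\Omega$, then $J\le3T_*$ on $[\lambda/2,\lambda]$, and summing (5.11) gives $r\ge C^{-1}(\lambda/\Omega)^{2k+1}$. Hence $\lambda\le K\Omega$ for some constant $K\ge1$. By (5.11), $v^\mu$ lies in the compact convex set $\mathbb V$ of non-negative sequences supported on $1\le j\le K\Omega$ with
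$$2\sum_j(2\pi j)^{2k}v_j\le r,\qquad\max_j(2\pi j)^{2k}v_j\le(2\pi K)^{2k}/(\eta\Omega).$$
This set does not depend on $\mu$. Again by (5.11),
$$H(J,v^\mu)=2\sigma\sum_{j\ge1}\frac{g_j}{J(j)}=\frac r{(2\pi\lambda)^{2k}}+2\sigma\sum_{j\ge1}\frac{g_j^2}{J(j)}.$$

Lemma A.2 replaces the last sum by an integral, with an error $o(\mathcal V_n)$ uniformly in $\mu$. By Lemma A.1(iii), on $[0,K\Omega]$ we have $J\le(1+C\eta)J_{\mu'}$, where
$$\mu'=(\mu+C\eta\,\mu_{K\Omega})/(1+C\eta)\in\mathcal M.$$
So (5.7) gives $H(J,v^\mu)\ge(1-C\eta)\mathcal V_n$ for large $n$.

The function $H(J_\mu+\eta T_*,v)$ is convex in $\mu$. It is concave and continuous in $v$ on the compact convex set $\mathbb V$. Under these conditions Fan's minimax theorem [7] allows us to exchange $\inf_\mu$ and $\max_v$. Thus one $v\in\mathbb V$ satisfies (5.9).

Delete its terms with $j<\eta^2\Omega$. This lowers $H$ by at most $2\sigma\eta\Omega/T_*\le C\eta\mathcal V_n$. Then multiply $v$ by $1-\eta$, which lowers $H$ by at most that factor. Since $a_j\sim(2\pi j)^{2k}$, (5.10) follows. □

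We return to the theorem. Give the coefficients of $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$ independent $\mathcal N(0,v_j)$ priors, and let the noise have the law $Q_0$. Consider any procedure, and let $\widehat\mu$ be its random gap measure.

Each observation time is a function of $U$ and of the earlier observations. By induction, the posterior law of the Gaussian pair $(S,y)$ is therefore the same as if the realized times had been fixed in advance (a standard fact, see [14]). Its precision matrix for the coefficients is
$$P=\operatorname{diag}(v_j^{-1})+\sigma^{-1}\sum_ih_i^{-1}x_ix_i^\top,$$
where $x_i$ is the vector of integrals of the basis functions over the $i$-th gap. The two diagonal entries at the frequency $j$ have the mean $v_j^{-1}+J_{\widehat\mu}(j)/\sigma$. Since $(P^{-1})_{ll}\ge1/P_{ll}$ and $1/x$ is convex, the Bayes risk is at least $\mathbf EH(J_{\widehat\mu},v)$.

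By (5.10) and Bernstein's inequality for weighted chi-square sums, the prior mass outside $W_r^k$ is at most $e^{-c(\eta)\Omega}$, with $c(\eta)>0$. We may project the estimate onto $W_r^k$. The loss then has a bounded second moment, and the exceptional set contributes $o(\mathcal V_n)$ to the Bayes risk. Hence every procedure, whatever its number of observations, satisfies
$$\sup_{S\in W_r^k}\mathcal R_{Q_0}(\widehat S,S)\ge\mathbf EH(J_{\widehat\mu},v)-o(\mathcal V_n).\tag{5.12}$$
For a procedure in $\Pi_{n,N}$ we have $\widehat\mu\in\mathcal M$. Apply (5.9) and let $\eta\to0$. Hence Theorem 4.1. □

### 5.4 Proof of Theorem 4.2

We prove a more general bound. Let $\mu\in\mathcal M$ and $\lambda=O(\Omega)$ depend on $n$, and suppose only that $\alpha(\mu)\in\mathcal A$. Then
$$\sup_{S\in W_r^k}\mathcal R_n^*(\widehat S_*,S)\le(1+o(1))\,\mathcal V(\mu,\lambda).\tag{5.13}$$

For large $n$ we have $\lambda<D$. Take $\gamma_{B_i}=g((1+\varepsilon)j_i/\lambda)$. Then for all $j$,
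$$\gamma_j\le g(|j|/\lambda),\qquad1-\gamma_j\le((1+\varepsilon)|j|/\lambda)^k.$$
So the bias part of $\mathcal E(\alpha(\mu),\gamma,S)$ is at most $(1+\varepsilon)^{2k}r(2\pi\lambda)^{-2k}$ on $W_r^k$.

By Lemma 3.1, for large $n$ and $1\le j\le\lambda$,
$$J_{\alpha(\mu)}(j)\ge(1-4\varepsilon)\big(J_\mu(j)+L^{-5}T_*\big).$$
Lemma A.2 with $\eta=L^{-5}$ now bounds the variance part by
$$\frac{2\sigma}{1-4\varepsilon}\int_0^\lambda\frac{g^2(t/\lambda)}{J_\mu(t)}\,dt+o(\mathcal V_n).$$
The remainder in (3.6) is $m^{-1+o(1)}=o(\mathcal V_n)$. Since $\mathcal V_n\le\mathcal V(\mu,\lambda)$, (5.13) follows.

Now choose $(\mu,\lambda)$ with $\mathcal V(\mu,\lambda)\sim\mathcal V_n$. By (5.8), $\lambda=O(\Omega)$, so (5.13) applies. For the procedure with $\widehat\sigma$, use Proposition 3.3 and the fact that $\mathcal E$ increases with $\sigma$. Hence Theorem 4.2. □

### 5.5 Proof of Proposition 4.3

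The function $A_k$ is non-increasing. If $\nu$ is allowed for $z$ and $z'<z$, then $(z'/z)\nu$ is allowed for $z'$. Therefore $G_k(z)=zA_k(z)$ is non-decreasing, and both functions are continuous.

Let $z\le z_*$ and $u\le1$. Complete $\nu$ to a probability measure by an atom at zero. Lemma A.1(i) and Jensen's inequality give $\int\varphi(ux)\,\nu(dx)\le\varphi(uz)$. Thus $\nu=\delta_z$ is optimal, and
$$G_k(z)=\int_0^1\frac{(1-u^k)^2}{\operatorname{sinc}^2(uz)}\,du,\qquad0<z\le z_*.$$
In particular, $G_k(z)>G_k(0+)=2k^2/((k+1)(2k+1))$ for all $z>0$.

The expression minimized in the definition of $R_k(c)$ equals
$$\Big[\frac r{(2\pi w)^{2k}}+2wG_k(0+)\Big]+2w\big(G_k(\pi w/c)-G_k(0+)\big).$$
The bracket has its minimum $R_k^*$ at $w_0$. The second term is positive and non-decreasing in $w$, and it decreases to zero as $c\to\infty$. So the infimum is attained at some $w\le w_0$. The first assertions and (4.1) follow.

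Next, $\int_0^\infty\varphi(x)x^{-1}dx=\pi/2$. The Cauchy–Schwarz inequality therefore gives $(\int_0^1g\,du)^2\le\pi A_k(z)/2$, which is the stated bound on $A_k(\infty)$.

Replacing $A_k$ by $A_k(\infty)$ in the definition of $R_k(c)$ gives the lower bound $R_k^\circ c^{-k/(k+1)}$, attained at some $w\asymp c^{1/(2k+2)}$. For this $w$ we have $\pi w/c\to\infty$ as $c\to0$, so the bound is asymptotically exact. Hence Proposition 4.3. □

### 5.6 Proof of Theorem 4.5

(i) By Section 5.5, the infimum in (5.7) is attained at $\mu=N\delta_{n/N}$ when $c_n\ge c_*(k,r)$. Apply (5.8) and (5.13).

(ii) *Sufficiency.* Put $q_i=\rho_i^{-(k_i+1)/k_i}$. For the $i$-th ball, choose a pair $(\mu_i,\lambda_i)$ that is asymptotically optimal in (5.7) over $\mathcal M(q_in,q_iN)$. Multiplying both resources by $q_i$ is the same as dividing $\sigma$ by $q_i$. So, by Proposition 4.3, the value of this pair is equivalent to $\rho_i\mathcal V_n(k_i,r_i)$.

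By (4.2), $\mu=\sum_i\mu_i$ belongs to $\mathcal M$, and $J_\mu\ge J_{\mu_i}$. Take $\mathcal A=\{\alpha(\mu)\}$ and apply (5.13) to each ball.

*Necessity.* For a non-sequential procedure, the mean gap measure $\bar\mu=\mathbf E\widehat\mu\in\mathcal M$ does not depend on the prior. By convexity, (5.12) holds with $H(J_{\bar\mu},v)$ in place of the expectation.

Put $\Omega_i=(N/\sigma)^{1/(2k_i+2)}$ and $M=\ln(N/\sigma)$. The intervals $[1/(M\Omega_i),M/\Omega_i]$ are disjoint for large $n$. Let $\mu_i$ be the restriction of $\bar\mu$ to the $i$-th interval. Along a subsequence, $N^{-1}\int d\mu_i\to q_i$ with $\sum_iq_i\le1$.

Fix $i$ and $\delta>0$. Apply Lemma 5.1 to the $i$-th ball, with $(q_i+\delta)N$ in place of $N$. Then $T_*\asymp N/\Omega_i$, and $j\asymp\Omega_i$ on the support of $v$. For these $j$, the gaps outside the $i$-th interval contribute to $J_{\bar\mu}(j)$ at most
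$$N\max\Big(\frac1{M\Omega_i},\ \frac{\Omega_i}{Mj^2}\Big)=o(T_*).$$
Hence eventually $J_{\bar\mu}\le J_{\mu_i}+\eta T_*$ on the support of $v$, and $\mu_i\in\mathcal M(n,(q_i+\delta)N)$. By (5.9), (5.12) and Proposition 4.3,
$$\rho_i\ge(1-C\eta)(q_i+\delta)^{-k_i/(k_i+1)}.$$
Letting $\eta$ and $\delta$ tend to zero gives $\rho_i^{-(k_i+1)/k_i}\le q_i$, and (4.2) follows. Hence Theorem 4.5. □

## 6 Conclusion

Under $\mathbf H_1$) and $\mathbf H_2$), we have found the sharp robust minimax risk for any growing number of freely placed observations. Pinsker's constant is its limit for dense sampling. For a known ball, sequential sampling gives no first-order gain, by (5.13) and Theorem 4.1. In the sparse regime it is nevertheless necessary for efficient adaptation to the smoothness.

We have no closed form for $A_k(z)$ when $z>z_*$. We have not treated an unknown time-varying noise level, and the tuning parameters were not optimized for small samples.

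## 7 Appendix

### A.1 Properties of the information

**Lemma A.1.**

*(i) For $x\ge0$, $|\varphi''(x)|\le C\min(x,1)$. The function $\varphi(\min(x,z_*))$ is a concave non-decreasing majorant of $\varphi$.*

*(ii) For $\mu\in\mathcal M$ and $t>0$, $|J_\mu'(t)|\le4T(t)/t$.*

*(iii) For each $\lambda>0$ there is $\mu_\lambda\in\mathcal M$ with $J_{\mu_\lambda}\ge2T(\lambda)/\pi^2$ on $[0,\lambda]$.*

*Proof.* (i) We have $\varphi(x)=\int_0^1\sin(2xs)\,ds$. This gives the bound on $\varphi''$ and the concavity of $\varphi$ on $[0,\pi/2]$, where its maximum is at $z_*$. For $x\ge\pi/2$, $\varphi(x)\le2/\pi=\varphi(\pi/2)$.

(ii) With $x=\pi th$, the derivative of $\varphi(\pi th)/(\pi t)$ in $t$ is $(\sin2x-2\varphi(x))/(\pi t^2)$. Its modulus is at most $4\min(h,1/t)/t$. Integrate with respect to $\mu$.

(iii) Put the mass $\min(N,2\lambda n)$ at $h=1/(2\lambda)$, and use $\operatorname{sinc}x\ge2/\pi$ on $[0,\pi/2]$. □

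### A.2 Proof of Lemma 3.1

For $1\le j\le D$ there is a power of two $l\le p/2$ with $1/4<jl/p\le1/2$. A run of this stride carries information at least $4l/\pi^2$ at the frequency $j$. For large $m$, the plan $\alpha_0$ has at least $\frac12L^{-4}\min(n/l,N/p)$ such runs. This proves the first assertion.

Given $\mu\in\mathcal M$, we build $\alpha(\mu)$ in four steps.

1. Replace each $h$ by its fractional part. This does not increase the mass or the first moment. It does not decrease $\sin^2(\pi jh)/h$ for integer $j\ne0$.

2. Split the mass at each $h$ between the two neighbouring points of $\{0,1/p,\dots,1\}$, keeping its mean. This replaces $\varphi(\pi jh)/(\pi j)$ by its linear interpolant. By Lemma A.1(i), the error is at most $C(j/p)^2\min(h,1/j)$. For $h<1/p$ we use here the factor $h(1/p-h)$ in the interpolation remainder. So $J(j)$ changes by at most $C(D/p)^2T(j)$. Discard the masses at $0$ and $1$, which carry no information at $j\ne0$, and call the result $\mu'$.

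3. Take $[(1-4/L)\mu'(\{l/p\})/p]$ runs of each stride $l$. Rounding loses less than one run per stride. The information lost by rounding is therefore at most $p^2/j\le(p^2/m)T(j)$.

4. Add the runs of $\alpha_0$.

For large $m$ the resulting plan is admissible. Both $(D/p)^2$ and $p^2/m$ are $o(L^{-4})$, so half of the information of $\alpha_0$ covers the errors of steps 2 and 3. Hence Lemma 3.1. □

### A.3 Sums and integrals

**Lemma A.2.** *Let $\Omega\ge1$, $K\ge1$, $0<\lambda\le K\Omega$, $0<\eta\le1$, and $J=J_\mu+\eta T_*$ with $\mu\in\mathcal M$. Then*
$$\sigma\,\Big|\sum_{j\ge1}\frac{g^2(j/\lambda)}{J(j)}-\int_0^\lambda\frac{g^2(t/\lambda)}{J(t)}\,dt\Big|\le C_K\,\eta^{-2}\,\Omega^{-2k-1/2}.$$

*Proof.* Put $j_0=\lceil\sqrt\Omega\rceil$. The integrand does not exceed $1/(\eta T_*)$, so the range up to $j_0$ contributes at most $j_0/(\eta T_*)$ to the difference.

On the remaining range, the difference is bounded by the total variation of the integrand. By Lemma A.1(ii) and the inequality $T(t)\le T_*\max(1,\Omega/t)$, this variation is at most
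$$\frac1{\eta T_*}+\frac4{(\eta T_*)^2}\int_{\sqrt\Omega}^{K\Omega}\frac{T(t)}t\,dt\le\frac{C_K\sqrt\Omega}{\eta^2T_*}.$$
It remains to use $\sigma/T_*=\Omega^{-2k-1}$. □
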